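\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Data}{\mathcal{D}_n}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{A Sharp Fano Inequality for Learned\\ Support and Quantile Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much mutual information is certified by a support or quantile
tube that is learned from $n$ observations and can be compressed to $D$ of them.
The lower bound is distribution-free and is computed from the training sample
alone. For quantile tubes the price of learning falls from order
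$\sqrt{D\log(n/D)/n}$ to order $D\log(n/D)/n$, and for support tubes it falls
by a factor $\log(n/D)$. No bound on the risk of the tube, inserted in Fano's
inequality, can give these rates. A converse shows that the leading term is
exact, constants included, also when $D$ is proportional to $n$.

{\bf Keywords}: Fano's inequality, Mutual Information, Sample Compression,
Tolerance Intervals
\end{abstract}

\section{Introduction}

Let $\Data=\{(X_i,Y_i)\}_{i=1}^n\subset\R^d\times\R$ be an i.i.d.\ sample from an
unknown distribution $P$. A tube assigns to every $x$ an interval
$\T(x)=m(x)\pm s(x)$. If a narrow tube contains most of the sample, then $X$
should carry information about $Y$. The question is how much information can be
guaranteed when the tube was fitted to that same sample.

Pelckmans, De Brabanter, Suykens and De Moor \cite[Theorem 3]{pelckmans} consider
a tube that contains all observations and is determined by $D$ of them, in one of
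$K$ possible ways. They state that, with probability $1-\delta$,
\begin{equation}\label{eq.old}
 I(X;Y)\ge(1-\epsilon)\big(H(Y)-\E\log 2s(X)\big)-h(\epsilon),
 \qquad \epsilon=\frac{\log(K/\delta)}{n-D},
\end{equation}
provided $\epsilon<1/2$. Here $H$ is differential entropy and $h$ is binary
entropy. The quantity $H(Y)$ is unknown in general, and (\ref{eq.old}) can fail
without an assumption on the law of $Y$ (Example \ref{ex.counter}).

Our main result is a sharp and fully empirical replacement for (\ref{eq.old}).
Set the $D$ determining observations aside. Suppose the tube contains at least a
fraction $p$ of the remaining pairs $(X_i,Y_i)$, and at most a fraction $q<p$ of
all their recombinations $(X_i,Y_j)$. Theorem \ref{thm.main} gives, with $\kl$
the binary relative entropy,
\begin{equation}\label{eq.new}
 I(X;Y)\ \ge\ \Big(1-\frac Dn\Big)\kl(p,q)-\frac{\log K}{n}-\rho .
\end{equation}
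For the classes of \cite{pelckmans} and fixed confidence, the explicit remainder
$\rho$ is of order $\log(n/q)\sqrt{k+D}/n$, where $k$ is the number of
observations that the tube may exclude. We show further that
(i) the first two terms of (\ref{eq.new}) cannot be improved,
(ii) they cannot be reached through any generalization bound for the tube, and
(iii) already for linear tubes, the bound can exceed what Fano's inequality
gives when the true risk is known exactly.

Earlier bounds of this kind take two steps. The first bounds the risk of the
tube, and the second applies a form of Fano's inequality. Both steps have been
refined since \cite{pelckmans}. General forms of the second are found in
\cite{duchi,gerchinovitz}. Correia et al.\ \cite{correia} combine it with
conformal coverage guarantees, and Zhang and Bates \cite{zhangbates} relate the
size of conformal sets to generalized information measures. For the first step,
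the rate $D\log(n/D)/n$ for support tubes and the rate $\sqrt{D\log(n/D)/n}$ for
quantile tubes are those of general compression schemes, where they are known to
be optimal \cite{floyd,hanneke}. Better risk bounds hold for \emph{stable}
schemes \cite{bousquet,campi}, such as the linear program for the narrowest
support tube, and we claim no better rate in that case. Our bound needs no
stability. It thus covers tubes found by feature selection, by discarding
outliers or by nonconvex search. A different limitation is due to McAllester and
Stratos \cite{mcallester}: no distribution-free lower confidence bound on
$I(X;Y)$ can exceed order $\log n$. Our subject is the cost of learning below
that ceiling.

The gain comes from omitting the first step. Mutual information is a property of
$P$, so it suffices that \emph{some} score generalizes, and we show that an
average of learned scores does. The unit price for $\log K$ is in the spirit of
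Barron's no-hypercompression inequality, see \cite{grunwald}. That inequality
compares a code with the realized likelihood of the sample. The work here lies
in passing to the expected value $I(X;Y)$, with a small remainder, with unknown
marginals, and with no moment condition on the likelihood ratio.

Section 2 proves the bound and its converse. Section 3 treats linear tubes.

\section{Compressed Support and Quantile Tubes}

\subsection{Tubes, Risk and Mass}

Logarithms are natural, and $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.
We write $Z_i=(X_i,Y_i)$ and $Pf=\int f\,dP$. Throughout, $n\ge3$, $1\le D<n$
and $0\le k<n-D$ are integers, $0<\delta\le1/e$, and
\[
 N=n-D,\qquad p=1-k/N,\qquad \tau=\log(1/\delta).
\]

\begin{Definition}[Compressed Tubes]
A scheme of size $(D,M)$ is a measurable rule, fixed in advance, that builds a
tube from $D$ pairs and a message $\sigma\in\{1,\dots,M\}$. A \emph{description}
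is a pair $\omega=(S,\sigma)$ with $S\subset\{1,\dots,n\}$ and $|S|=D$. There are
$K=M\binom nD$ descriptions. Let $\T_\omega$ be the tube built from
$(Z_i)_{i\in S}$ and $\sigma$. Its number of misses, its empirical mass, and its
mass under a probability measure $\nu$ on $\R$ are
\begin{gather*}
 k_\omega=\sum_{i\notin S}\ind\big(Y_i\notin\T_\omega(X_i)\big),\qquad
 \hat q_\omega=\frac1{N^2}\sum_{i,j\notin S}\ind\big(Y_j\in\T_\omega(X_i)\big),\\
 q^\nu_\omega=\frac1N\sum_{i\notin S}\nu\big(\T_\omega(X_i)\big).
\end{gather*}
\end{Definition}

We study tubes with $k_\omega\le k$. Support tubes correspond to $k=0$, and
quantile tubes to $k>0$. The count used in \cite{pelckmans} corresponds to
$M=2^{D-1}-1$.

Let $J_\nu$ be the relative entropy of $P$ with respect to $P_X\otimes\nu$. For
$\nu=P_Y$ it equals $I(X;Y)$. If $Y\in[0,1]$ and $\nu$ is uniform on $[0,1]$, it
equals $-H(Y|X)$, and $q_\omega^\nu$ is at most the average width of the tube.

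The \emph{coverage} of a tube is $P(Y\in\T(X))$, that is, one minus its risk.
If a tube has coverage at least $a$ and has probability $q\le a$ under
$P_X\otimes P_Y$, then Fano's inequality in its data processing form
\cite{gerchinovitz} reads
\begin{equation}\label{eq.fano}
 I(X;Y)\ge\kl(a,q).
\end{equation}
We will also use the standard estimates \cite{cover}
\begin{equation}\label{eq.types}
 \frac{e^{-n\kl(j/n,a)}}{n+1}\le \Pr\big({\rm Bin}(n,a)=j\big)\le e^{-n\kl(j/n,a)}.
\end{equation}

The next example explains why the mass of the tube takes the place of $H(Y)$.

\begin{Example}[Marginal Entropy]\label{ex.counter}
Let $Y$ be independent of $X$. Let it be uniform on $[0,1]$ with probability
$1-\eta$, and uniform on $[2,2+e^{2/\eta}]$ otherwise, so that $H(Y)\ge2$. The
tube $[\min_iY_i,\max_iY_i]$ has $D=2$, and its width is at most $1$ with
probability at least $1-n\eta$. For $\epsilon<1/2$ the right side of
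(\ref{eq.old}) is then at least $1-\log2>0=I(X;Y)$. Since $\eta$ is arbitrary,
(\ref{eq.old}) does not hold for all distributions. Its proof bounds the entropy
of $Y$ given a miss by $H(Y)$. That step is valid when $Y$ is uniform on an
interval, and we compare with (\ref{eq.old}) in this case.
\end{Example}

\subsection{Limits of Generalization Bounds}\label{sec.limits}

The following family of examples is used twice. As in \cite{hanneke}, the
identities of the retained observations serve as the address of a hypothesis.

\begin{Definition}[Codebook Scheme]\label{def.code}
Let $q=1/r$ for an integer $r\ge2$. Split $[0,1]$ into $r$ equal cells indexed by
$\mathbb Z_r$. Let $Y$ be uniform on $[0,1]$, and let $B$ be its cell. An
\emph{address} $\ell$ consists of a $D$-subset of $\{1,\dots,50n^2\}$ and a
message. The covariate is $X=(\xi,A,(C_\ell)_\ell)$, coded as an integer. The
\emph{tag} $\xi$ is uniform on $\{1,\dots,50n^2\}$ and independent of everything
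else. The variables $A,C_\ell\in\mathbb Z_r$ depend on $Y$ only through $B$.

Given $D$ pairs with distinct tags and a message, the scheme forms their address
$\ell$ and lets $\T(x)$ be the closed cell $C_\ell(x)$. The exception is an $x$
that carries the tag of one of the $D$ pairs, where $\T(x)$ is the cell of that
pair's response. On all other inputs the scheme returns the first cell.
\end{Definition}

All these tubes have width $q$. The $n$ tags in the sample are distinct with
probability at least $0.99$. In that case each $\T_\omega$ contains its $D$
retained pairs, and different descriptions have different addresses. We write
$C_{\omega,i}$ for the entry of $X_i$ at the address of $\omega$. Almost surely,
an index $i\notin S$ is covered exactly when $C_{\omega,i}=B_i$.

\begin{Proposition}[Limit of the Two-Step Method]\label{prop.twostep}
Let $q=1/r\le a\le p$ with $N\kl(p,a)\le\log K-\log(N+1)$. There is a codebook
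scheme for which, with probability at least $0.6$, some $\omega$ has
$k_\omega\le k$ while every $\T_\omega$ has coverage within $1/n$ of $a$.
\end{Proposition}
\begin{proof}
Let $A$ be constant. Given $B$, let the $C_\ell$ be independent, equal to $B$
with probability $a$ and uniform on the other cells otherwise. Condition on
distinct tags. The exceptional tags of a tube have total probability less than
$1/n$, which gives the claim on coverage. The variables $N-k_\omega$ are
independent with law ${\rm Bin}(N,a)$. By (\ref{eq.types}), each equals $N-k$
with probability at least $1/K$. Finally, $0.99(1-1/e)>0.6$.
\end{proof}

So, over all schemes of size $(D,M)$, a risk bound followed by (\ref{eq.fano})
cannot guarantee more than $\kl(a+1/n,q)$. A validation sample does not help,
since the statement concerns the true coverage. For fixed $q<p<1$ and
$\log n\ll\log K\ll N$ one can take $p-a$ of order $\sqrt{\log K/N}$. The
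two-step method then falls short of $\kl(p,q)$ by at least that order.

\subsection{Tubes and Mutual Information}

The main result rests on a lemma about scores that are evaluated on the sample
from which they were learned. Its proof combines three known devices. These are
conditioning on the bad event, as in strong converse proofs \cite{tyagi},
averaging for exp-concave losses \cite{cesa}, and a logarithmic transform in the
manner of Catoni \cite{catoni}.

\begin{Lemma}[In-Sample Variational Bound]\label{lem.key}
Fix $\nu$, $\Lambda\ge1$, $b\in[0,\Lambda]$ and $0<\lambda\le1/(4\Lambda)$. For
each $\omega=(S,\sigma)$ and $i\le n$, let
$g_{\omega,i}:\R\to[e^{-\Lambda},e^\Lambda]$ be a function that depends
measurably on $X_1,\dots,X_n$ and $(Y_j)_{j\in S}$ only, with
$g_{\omega,i}\equiv1$ for $i\in S$. With probability at least $1-\delta$, every
$\omega$ with
\begin{equation}\label{eq.norm}
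 \sum_{i=1}^n\int g_{\omega,i}\,d\nu\le n
\end{equation}
satisfies
\begin{multline}\label{eq.key}
 nJ_\nu\ge\sum_{i=1}^n\Big[\log g_{\omega,i}(Y_i)
 -\lambda\big(\log g_{\omega,i}(Y_i)-b\big)^2\Big]\\
 -(1+4\lambda\Lambda)\log K-\frac\tau\lambda-4\Lambda\tau .
\end{multline}
\end{Lemma}
\begin{proof}
Let $\mathcal E$ be the event that some $\omega$ satisfies (\ref{eq.norm}) and
violates (\ref{eq.key}), and suppose that $\Pr(\mathcal E)>\delta$. On
$\mathcal E$ select the first such $\omega$. We drop the subscript $\omega$ for
the selected description. Let $\E^*$ denote expectation conditional on
$\mathcal E$, and let $U$ be an independent uniform index in $\{1,\dots,n\}$. For
a positive function $F$ of the sample, Jensen's inequality gives
\begin{equation}\label{eq.cond}
 \E^*\log F\le\log\E^*F\le\log\E F+\tau .
\end{equation}
Taking $F=\prod_i(1+\psi(Z_i))$, for a fixed bounded $\psi\ge-1/2$, yields
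\begin{equation}\label{eq.transfer}
 \E^*\sum_{i=1}^n\log\big(1+\psi(Z_i)\big)\le nP\psi+\tau .
\end{equation}

\emph{Step 1: averaging.} Using a regular conditional distribution of
$(\Data,U)$ given $X_U$, define the nonrandom function
\[
 \bar g(x,y)=\E^*\big[g_U(y)\mid X_U=x\big]\in[e^{-\Lambda},e^\Lambda].
\]
Let $\kappa=1-2\lambda\Lambda\ge1/2$ and
$\phi(g)=(1+\lambda(\log g-b))^{\kappa/\lambda}$ on $[e^{-\Lambda},e^\Lambda]$.
With $t=\log g-b\ge-2\Lambda$ we have $1+\lambda t\ge\kappa$, and hence
\[
 \frac{d}{dt}\log\phi'(g)=\frac{\kappa-\lambda}{1+\lambda t}-1\le0 .
\]
Thus $\phi$ is concave, and
$\E^*[\phi(g_U(y))\mid X_U=x]\le\phi(\bar g(x,y))$ for all $x,y$. Put
\[
 f_{\omega,i}(y)=\frac{\phi(g_{\omega,i}(y))}{\phi(\bar g(X_i,y))},\qquad
 c_{\omega,i}=\int f_{\omega,i}(y)\,P(dy\mid X_i).
\]
Conditioning on $X_U$ and applying Fubini's theorem gives $\E^*c_U\le1$.
Therefore $\E^*\sum_i\log c_i\le0$.

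For each fixed $\omega$, the product
$F_\omega=\prod_if_{\omega,i}(Y_i)/c_{\omega,i}$ has unconditional expectation
one. To see this, fix $X_1,\dots,X_n$ and $(Y_j)_{j\in S}$, and integrate over
the independent $Y_i$ with $i\notin S$. Each remaining factor depends on its own
$Z_i$ only and has mean one. Now apply (\ref{eq.cond}) to $\sum_\omega F_\omega$,
which dominates the selected term. This gives
$\E^*\sum_i\log f_i(Y_i)\le\log K+\tau$. With $t_i=\log g_i(Y_i)-b$ and
$\bar t=\log\bar g-b$, the inequality reads
\begin{equation}\label{eq.step1}
 \frac1\lambda\,\E^*\sum_{i=1}^n
 \Big[\log(1+\lambda t_i)-\log\big(1+\lambda\bar t(Z_i)\big)\Big]
 \le\frac{\log K+\tau}{\kappa}.
\end{equation}

\emph{Step 2: passing to $P$.} Apply (\ref{eq.transfer}) with
$\psi=\lambda\bar t$, and use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. After adding
$nb$ to both sides, (\ref{eq.step1}) gives
\begin{equation}\label{eq.step2}
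 \E^*\sum_{i=1}^n\big[\log g_i(Y_i)-\lambda t_i^2\big]
 \le nP\log\bar g+\frac\tau\lambda+\frac{\log K+\tau}\kappa .
\end{equation}

\emph{Step 3: normalization.} Let $W(x)=\int\bar g(x,y)\,\nu(dy)$. Then
$\bar g/W$ is a probability density with respect to $P_X\otimes\nu$, so that
$J_\nu\ge P\log\bar g-P\log W$. By (\ref{eq.norm}), $\E^*W(X_U)\le1$. With
$\mu=1/(2\Lambda)\le1/2$ we have
\[
 \log(1-\mu u)\ge-\mu(e^u-1)\qquad(|u|\le\Lambda).
\]
For $u\ge0$, the left side is at least $-\mu u-\mu^2u^2\ge-\mu(u+u^2/2)$. For
$u=-v\le0$, compare derivatives in $v$, using $1/(1+\mu v)\ge e^{-v}$. Hence
(\ref{eq.transfer}) with $\psi=-\mu\log W$ gives
\[
 0\le\E^*\sum_{i=1}^n\log\big(1-\mu\log W(X_i)\big)\le-n\mu P\log W+\tau .
\]
It follows that $nP\log\bar g\le nJ_\nu+2\Lambda\tau$.

Insert this in (\ref{eq.step2}), and use $1/\kappa\le1+4\lambda\Lambda\le2\Lambda$.
The right side of (\ref{eq.key}), at the selected description, then has
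$\E^*$-expectation at most $nJ_\nu$. But it exceeds $nJ_\nu$ everywhere on
$\mathcal E$, which is a contradiction.
\end{proof}

For $0<q<p$ define
\begin{align}
 \Psi(q)&=\frac{N\kl(p,q)-\log K}{n},\label{eq.psi}\\
 \rho(q)&=\frac{\log(n/q)}{n}\Big(4\sqrt{(k+2D+\log M)\,\tau}+9\tau\Big).\label{eq.rho}
\end{align}

\begin{Theorem}[Lower Bound on the Mutual Information]\label{thm.main}
Let $P$ be any distribution, and consider any scheme of size $(D,M)$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$,
\[
 I(X;Y)\ge\Psi(q)-\rho(q)
\]
for every $\omega$ with $k_\omega\le k$ and every $q\in(0,p)$ with
$q\ge\hat q_\omega$.
\item[(b)] For each fixed $\nu$, the same holds with $J_\nu$ in place of
$I(X;Y)$ and $q^\nu_\omega$ in place of $\hat q_\omega$.
\end{enumerate}
\end{Theorem}
\begin{proof}
First fix $q\in(0,p)$. Put $\Lambda=\log(n/q)>1$ and
\[
 v_1=\Big(1-\frac1n\Big)\frac pq+\frac1n,\qquad
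 v_0=\Big(1-\frac1n\Big)\frac{1-p}{1-q}+\frac1n,\qquad b=\log v_1 .
\]
Then $1/n\le v_0\le1\le v_1\le1/q$ and $qv_1+(1-q)v_0=1$. For a description
$\omega$, let $v(x,y)$ equal $v_1$ if $y\in\T_\omega(x)$ and $v_0$ otherwise. If
$k_\omega\le k$, then
\begin{equation}\label{eq.score}
 \sum_{i\notin S}\log v(X_i,Y_i)\ge(N-k)\log v_1+k\log v_0\ge N\kl(p,q)-1,
\end{equation}
because $N\log(1-1/n)\ge-1$. We claim that, for suitable scores, the sum in
(\ref{eq.key}) is at least
\begin{equation}\label{eq.claim}
 N\kl(p,q)-1-4\lambda\Lambda^2(k+D)
\end{equation}
for every $\omega$ that meets the hypotheses.

For (b), take $g_{\omega,i}(y)=v(X_i,y)$ for $i\notin S$. Then (\ref{eq.norm})
follows from $q_\omega^\nu\le q$. The square in (\ref{eq.key}) vanishes at the
covered indices outside $S$. It is at most $4\Lambda^2$ at each of the other
indices, of which there are at most $k+D$. This proves (\ref{eq.claim}).

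For (a), take $\nu=P_Y$ and normalize by the other covariates, as in the InfoNCE
bound \cite{oord,poole}:
\[
 g_{\omega,i}(y)=\frac{v(X_i,y)}{\bar v(y)}\quad(i\notin S),\qquad
 \bar v(y)=\frac1N\sum_{j\notin S}v(X_j,y).
\]
These scores lie in $[v_0/v_1,v_1/v_0]\subset[e^{-\Lambda},e^\Lambda]$. Also
$\sum_{i=1}^ng_{\omega,i}(y)=n$ for every $y$, so (\ref{eq.norm}) holds whatever
$P_Y$ is. Let $u_i=\log\bar v(Y_i)\ge-\Lambda$. At a covered index outside $S$
the square in (\ref{eq.key}) equals $u_i^2$. By (\ref{eq.score}), the sum in
(\ref{eq.key}) is therefore at least (\ref{eq.claim}) minus
$\sum_{i\notin S}(u_i+\lambda u_i^2)$.

Now $u+\lambda u^2\le e^u-1$ for $u\ge-\Lambda$. This is clear for $u\ge0$. For
$u=-x<0$ it follows from $e^{-x}-1+x\ge x^2/(2+x)$ and $\lambda\le1/(2+\Lambda)$.
Hence
\[
 \sum_{i\notin S}(u_i+\lambda u_i^2)\le\sum_{i\notin S}\big(\bar v(Y_i)-1\big)
 =N\big(\hat q_\omega v_1+(1-\hat q_\omega)v_0-1\big)\le0,
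\]
and (\ref{eq.claim}) holds again.

Put $R=k+2D+\log M$, and note that $\log K\le\Lambda(D+\log M)$. Outside an event
of probability $\delta$, Lemma \ref{lem.key} shows that the existence of such an
$\omega$ implies
\begin{equation}\label{eq.final}
 nJ_\nu\ge n\Psi(q)-\Big(1+4\lambda\Lambda^2R+\frac\tau\lambda+4\Lambda\tau\Big).
\end{equation}
Choose $\lambda=\min\{1/2,\sqrt{\tau/R}\}/(2\Lambda)$. The bracket is then at
most $1+4\Lambda\sqrt{R\tau}+8\Lambda\tau\le n\rho(q)$.

It remains to let $q$ depend on the data. Let $\mathcal E_q$ be the event that
some $\omega$ has $k_\omega\le k$ and mass at most $q$. Let $\mathcal Q$ be the
nonrandom set of $q\in(0,p)$ with $\Psi(q)-\rho(q)>J_\nu$. We have shown that
$\Pr(\mathcal E_q)\le\delta$ for $q\in\mathcal Q$. The events $\mathcal E_q$
increase with $q$, so their union over $\mathcal Q$ is the union of an increasing
sequence of them. It therefore has probability at most $\delta$.
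\end{proof}

The bound in (a) is at most $\log N$, because $\hat q_\omega\ge p/N$. Part (b)
has no such cap. The next statement has the form of (\ref{eq.old}) and allows
variable widths.

\begin{Corollary}[Upper Bound on the Conditional Entropy]\label{cor.entropy}
Let $Y\in[0,1]$ and $k=0$. With probability at least $1-\delta$, every support
tube of the scheme with constant width $2t\in(0,1)$ satisfies
\begin{equation}\label{eq.entropy}
 H(Y|X)\le\Big(1-\frac Dn\Big)\log 2t+\frac{\log K}n+\rho(2t).
\end{equation}
For fixed $q\in(0,1)$, with probability at least $1-\delta$, every support tube
$\T_\omega=m\pm s$ satisfies
\[
 H(Y|X)\le\frac1n\sum_{i\notin S}\log\max\{2s(X_i),q\}+\frac{\log K}n+\rho'(q),
\]
where $\rho'$ is (\ref{eq.rho}) with $n$ in place of $k$.
\end{Corollary}
\begin{proof}
Let $\nu$ be uniform on $[0,1]$. The first claim is Theorem \ref{thm.main}(b).
For the second, apply Lemma \ref{lem.key} with $\Lambda=\log(n/q)$, $b=0$ and
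\[
 g_{\omega,i}(y)=\Big(1-\frac1n\Big)
 \frac{\ind(y\in\T_\omega(X_i))}{\max\{2s(X_i),q\}}+\frac1n\qquad(i\notin S).
\]
Condition (\ref{eq.norm}) holds, and the squares sum to at most $n\Lambda^2$.
Conclude as in (\ref{eq.final}), with $R=n+2D+\log M$.
\end{proof}

To compare rates, let $Y$ be uniform on $[0,1]$, let the width be $q$, and let
$M\le2^D$ with $\delta$ fixed. For support tubes with $1\ll D\ll n$, the bound on
$I(X;Y)$ from (\ref{eq.entropy}) falls short of $\log(1/q)$ by
\[
 (1+o(1))\,\frac Dn\log\frac n{Dq}.
\]
The shortfall of (\ref{eq.old}) is larger by the factor $(1+o(1))\log(n/D)$. For
quantile tubes with fixed $q<p<1$, Theorem \ref{thm.main} falls short of
$\kl(p,q)$ by
\[
 O\Big(\frac{D\log(en/D)}n+\frac{\log n}{\sqrt n}\Big).
\]
Throughout the range $\log n\ll D\ll n$, this is of smaller order than the
$\sqrt{D\log(n/D)/n}$ that Proposition \ref{prop.twostep} forces on the two-step
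method.

\subsection{Optimality of the Bound}

The converse is a random covering argument of the kind used in rate-distortion
theory \cite{cover}. It needs two classical facts. If a sum of independent
Bernoulli variables has an integer mean, then that mean is a most probable value
\cite{darroch}. If a binomial variable has an integer mean, then that mean is a
median \cite{jogdeo}.

\begin{Theorem}[Converse]\label{thm.converse}
Let $q=1/r<p$ for an integer $r\ge2$. There are a distribution with $Y$ uniform
on $[0,1]$ and a scheme of size $(D,M)$, whose tubes lie in $[0,1]$ and have
constant width $q$, such that
\begin{equation}\label{eq.converse}
 I(X;Y)\le\max\{\Psi(q),0\}+\frac{3\log(n/q)}n
\end{equation}
and the following holds with probability at least $1/4$. Some $\T_\omega$
contains its $D$ retained pairs and has $k_\omega\le k$ and
$|\hat q_\omega-q|\le4/N$.
\end{Theorem}
\begin{proof}
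Use Definition \ref{def.code} with parameters $a$ and $\theta$ chosen below.
Given $B$, let $A=B$ with probability $a$, and let $A$ be uniform on the other
cells otherwise. Given $(A,B)$, let the $C_\ell$ be independent. Each is a copy
of $A$ with probability $\theta$, and is uniform on $\mathbb Z_r$ otherwise. Then
\[
 I(X;Y)=I(A;B)=\kl(a,q).
\]
Condition on distinct tags. Let $G=\#\{i:A_i=B_i\}$, which has law
${\rm Bin}(n,a)$. Call an integer $j\in[nq,N-k]$ \emph{large} if
\[
 n\kl(j/n,q)\ge n\Psi(q)+2\log(n+1).
\]
Note that $n+1\le n/q$.

\emph{Case 1: no integer is large.} Take $\theta=1$ and $a=\max\{q,(N-k)/n\}$.
Either $I(X;Y)=0$, or $N-k\ge nq$ and $N-k$ is not large. In both cases
(\ref{eq.converse}) holds. With probability at least $1/2$ we have $G\ge N-k$,
so that at most $D+k$ indices have $A_i\ne B_i$. Placing as many of them as
possible in $S$ gives $k_\omega\le k$.

\emph{Case 2: $j$ is the smallest large integer.} Take $a=j/n$. On $[nq,N-k]$
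the function $x\mapsto n\kl(x/n,q)$ starts at zero and has derivative at most
$\log(n/q)$. Comparing $j$ with $\max\{j-1,nq\}$ proves (\ref{eq.converse}).
Choose $\theta\in[0,1]$ such that
\begin{equation}\label{eq.theta}
 nq+\theta N(p-q)=j .
\end{equation}
This is possible, since the left side runs from $nq$ to $N-k+Dq$.

Given all $(A_i,B_i)$, the $K$ events $\{k_\omega\le k\}$ are independent. An
index outside $S$ is covered with probability $\theta+(1-\theta)q$ if $A_i=B_i$,
and with probability $(1-\theta)q$ otherwise. By symmetry, the sum of the
conditional probabilities of the $K$ events is a function $V(G)$ of $G$ alone.
This function is nondecreasing and does not depend on $a$. We may thus evaluate
it under the law $\Pr_0$ that has $a=q$, where $B$ is independent of $X$. For any
fixed $\omega$, symmetry and Bayes' rule give
\[
 V(j)=K\,{\Pr}_0(k_\omega\le k\mid G=j)\ge
 K\,\frac{\Pr_0(k_\omega=k)\,\Pr_0(G=j\mid k_\omega=k)}{\Pr_0(G=j)} .
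\]
Under $\Pr_0$, given $(B_i,C_{\omega,i})$, the variable $A_i$ is a copy of
$C_{\omega,i}$ with probability $\theta$ and is uniform otherwise. Condition on
which $k$ indices outside $S$ are missed. Then $G$ is a sum of independent
Bernoulli variables. Of these, $N-k$ have mean $\theta+(1-\theta)q$, another $k$
have mean $(1-\theta)q$, and $D$ have mean $q$. By (\ref{eq.theta}) the total
mean is $j$. So $j$ is a most probable value, and
$\Pr_0(G=j\mid k_\omega=k)\ge1/(n+1)$. Under $\Pr_0$ the variables $N-k_\omega$
and $G$ are binomial with parameter $q$, and (\ref{eq.types}) yields
\[
 V(j)\ge\frac{K\,e^{-N\kl(p,q)}\,e^{n\kl(j/n,q)}}{(n+1)^2}\ge1 .
\]
Under the actual law, $G\ge j$ with probability at least $1/2$. Hence some
$\omega$ has $k_\omega\le k$ with probability at least $(1-1/e)/2$.

\emph{The empirical mass.} In either case, select the first $\omega$ with
$k_\omega\le k$. It is determined by the differences $C_{\omega',i}-B_i$ in
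$\mathbb Z_r$. The law of $(A,B,(C_\ell))$ is invariant under a common shift, so
given these differences the $B_i$ are still independent and uniform. For distinct
$i,i'\notin S$, we have $Y_{i'}\in\T_\omega(X_i)$ exactly when
$B_{i'}-B_i=C_{\omega,i}-B_i$, and this has probability $q$. The variables
$B_{i'}-B_i$, $i<i'$, are pairwise independent. The off-diagonal part of
$N^2\hat q_\omega$ therefore has mean $N(N-1)q$ and variance at most
$4q\binom N2\le N^2$. By Chebyshev's inequality it lies within $3N$ of its mean
with probability at least $8/9$. The diagonal part lies in $[0,N]$, so then
$|\hat q_\omega-q|\le4/N$. Finally,
$0.99\cdot\frac12(1-1/e)\cdot\frac89>\frac14$.
\end{proof}

Call a number $\varphi$ \emph{certifiable} if the following holds for every
scheme of size $(D,M)$ and every $P$ with $I(X;Y)<\varphi$. The probability that
some $\omega$ has $k_\omega\le k$ and $q_\omega^{P_Y}\le q$ is at most $\delta$.
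Let $\Phi$ be the supremum of the certifiable numbers.

\begin{Corollary}[Information Certified by a Tube]\label{cor.exact}
If $q=1/r<p$ and $\delta<1/4$, then
\[
 -\rho(q)\le\Phi-\max\{\Psi(q),0\}\le\frac{3\log(n/q)}n .
\]
In particular, let $q$ and $\delta$ be fixed, and let $D/n\to\gamma<1$,
$k/N\to\alpha<1-q$ and $(\log M)/n\to\beta<\infty$. Then
\[
 \Phi\longrightarrow\max\big\{(1-\gamma)\kl(1-\alpha,q)-h(\gamma)-\beta,\ 0\big\}.
\]
\end{Corollary}
\begin{proof}
The two inequalities follow from Theorem \ref{thm.main}(b) together with
$I(X;Y)\ge0$, and from Theorem \ref{thm.converse}. For the limit, use
$n^{-1}\log\binom nD\to h(\gamma)$ and $\rho(q)\to0$.
\end{proof}

The empirical bound of Theorem \ref{thm.main}(a) is sharp on the same examples.
Indeed, when $Nq\ge8$, moving $q$ by $4/N$ changes $\Psi$ by only $O(1/(nq))$.

\begin{Example}[Certified Information]
Let $Y$ be uniform on $[0,1]$, and take $n=10^6$, width $q=0.01$, $M=2^D$ and
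$\delta=0.05$. The values below are in nats, rounded to two decimals.
\begin{center}
\begin{tabular}{lcc}
 & $D=10^5$, $p=1$ & $D=10^4$, $p=0.8$\\ \hline
 Bound (\ref{eq.old}) & 1.90 & --\\
 Limit of the two-step method (Proposition \ref{prop.twostep}) & 2.32 & 2.28\\
 Theorem \ref{thm.main} & 3.68 & 3.03\\
 Limit of any bound (Theorem \ref{thm.converse}) & 3.75 & 3.09
\end{tabular}
\end{center}
\end{Example}

\section{Linear Support/Quantile Tubes}

We now consider the tubes $w^Tx\pm t$ with $w\in\R^d$. For a nonempty set
$\mathcal G$ of indices, let $(w_{\mathcal G},t_{\mathcal G})$ solve the linear
program
\[
 \min_{w,t}\ t\quad\text{s.t.}\quad|Y_i-w^TX_i|\le t\ \ \forall i\in\mathcal G,
\]
with ties broken by least $\|w\|_2$. When $\mathcal G$ contains all indices, this
is the support tube of \cite{pelckmans}. Minimizing $t_{\mathcal G}$ over the
sets of size $n-k$ gives the narrowest tube that excludes at most $k$
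observations. This is a nonconvex problem of least median of squares type
\cite{rousseeuw}. The compression step below is the usual Helly argument for
convex programs, see e.g.\ \cite{calafiore}.

\begin{Proposition}[Linear Tubes]\label{prop.linear}
Let $n\ge k+d+2$, and define $\Psi$ and $\rho$ with $D=d+1$ and $M=1$. The
narrowest tube that excludes at most $k$ observations belongs to a scheme of this
size, so Theorem \ref{thm.main}(a) applies to it. If $Y\in[0,1]$, then with
probability at least $1-\delta$,
\[
 H(Y|X)\le-\Psi(2t)+\rho(2t)
\]
for every $(w,t)$ with $0<2t<p$ that excludes at most $k$ observations, however
it was computed.
\end{Proposition}
\begin{proof}
Let the scheme map $S$ to $(w_S,t_S)$, and let $|\mathcal G|\ge d+1$. The pairs
$(w,t)$ that precede $(w_{\mathcal G},t_{\mathcal G})$ in the lexicographic order
of $(t,\|w\|_2)$ form a convex subset of $\R^{d+1}$. This set misses the
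intersection of the convex constraint sets indexed by $\mathcal G$, and that
intersection is nonempty. By Helly's theorem, at most $d+1$ of the constraints
already exclude it. Hence $(w_S,t_S)=(w_{\mathcal G},t_{\mathcal G})$ for some
$S\subset\mathcal G$ with $|S|=d+1$. This proves the first claim.

For the second, let $\mathcal G$ index the observations covered by $(w,t)$. The
tube $(w_S,t_S)$ has at most $k$ misses and width at most $2t$. Apply Theorem
\ref{thm.main}(b) with $\nu$ uniform on $[0,1]$ and $q=2t$.
\end{proof}

If the $d$ covariates are selected from $d_0$ candidates, the message can name
them, and the same result holds with $M=\binom{d_0}d$. The last example shows
that the gain over the two-step method also occurs for linear tubes.

\begin{Example}[Beyond the True Risk]
Let $d$ be even and let $X$ be uniform on the unit vectors $e_1,\dots,e_d$. Given
$X=e_l$, let $Y$ be uniform on the first and third quarters of $[0,1]$ if $l$ is
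odd, and on the other two quarters if $l$ is even. Then $Y$ is uniform on
$[0,1]$, and every tube of width $1/4$ has coverage at most $1/2$. So
(\ref{eq.fano}) with $q=1/4$ gives at most $\kl(1/2,1/4)$, even if the risk is
known.

Take $t=1/8$, and let $w_l$ be the midpoint of the quarter that holds most of the
observations with $X_i=e_l$. This tube covers $n/2+\frac12\sum_l|\Delta_l|$
observations, where $\Delta_l$ is the difference between the two counts. For
$n\ge d$ we have $\E\Delta_l^2=n/d$ and $\E\Delta_l^4\le4(n/d)^2$, so H\"older's
inequality gives $\E|\Delta_l|\ge\frac12\sqrt{n/d}$. Changing one observation
changes the number covered by at most one. By the Efron--Stein inequality, its
variance is at most $n/2$.

Now let $\log^2n\ll d\ll n$, with $\delta$ fixed. With probability tending to
one, at most $k=\lfloor n/2-\sqrt{nd}/5\rfloor$ observations are excluded. The
function $\kl(\cdot,1/4)$ is convex and has slope $\log3>1$ at $1/2$. The terms
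$D/n$, $(\log K)/n$ and $\rho(1/4)$ are all $o(\sqrt{d/n})$. For large $n$,
Proposition \ref{prop.linear} therefore certifies
\[
 I(X;Y)\ge\kl(1/2,1/4)+\tfrac15\sqrt{d/n}.
\]
\end{Example}

\section{Conclusion}

A tube compressed to $D$ observations certifies $(1-D/n)\kl(p,q)-(\log K)/n$ nats
of mutual information, up to an explicit remainder. This holds for support and
quantile tubes, for every distribution, and whether or not the tube itself
generalizes. The expression is exact in the worst case over compression schemes
when $1/q$ is an integer. We do not claim that the constants or the logarithmic
factor in the remainder are optimal, and the best bound for the particular class
of linear tubes remains open.

\end{document}
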